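# Jensen's Inequality Implies Restricted Approximability for Injective Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Ma and Risteski showed that GANs with injective neural network generators can in principle avoid mode collapse. They found a class of small discriminators, with polynomial sample complexity, whose smoothed integral probability metric (IPM) lies between two powers of the Wasserstein distance. Their proof carries out Laplace's method inside a neural network, using an eigenvalue gap theorem for random matrices, an eigendecomposition circuit and numerical integration.

We give a short, elementary proof. Linearizing the generator and applying Jensen's inequality produces a closed-form function that lies below the smoothed density everywhere and has nearly all of its mass. A discriminator then only has to decide which of two such functions is larger. The argument uses no third derivatives and gives networks whose size does not depend on the noise level. It also improves the exponent in the upper bound from $1/6$ to $1/5$.

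## 1 Introduction

A generative adversarial network (Goodfellow et al., 2014) sees the data only through its discriminators. When does fooling all of them force the learned distribution to be close to the true one? Bai, Ma and Risteski (2019), henceforth BMR, answered this question for several families of generators. Their main theorem concerns injective networks, whose distributions live on low-dimensional manifolds. This paper gives a simpler proof of that theorem.

### 1.1 Background on restricted approximability

A class $\mathcal F$ of discriminators defines the IPM
$$W_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}|\mathbb E_pf-\mathbb E_qf|.$$
The class of all 1-Lipschitz functions gives the Wasserstein distance $W_1$, but it does not generalize from polynomially many samples. Small classes generalize, but may overlook missing modes (Arora et al., 2017). BMR proposed to compare $W_{\mathcal F}$ with $W_1$ only on the generator class $\mathcal G$, and called such a comparison *restricted approximability*.

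For injective generators they use $p^\beta=p*\mathsf N(0,\beta^2I_d)$ and the smoothed IPM
$$\tilde d_{\mathcal F}(p,q)=\inf_{0\le\beta\le\beta_0}\big(W_{\mathcal F}(p^\beta,q^\beta)+\beta\log(1/\beta)\big)^{1/2}.\tag{1}$$
Here $\beta_0=1/\mathrm{poly}(d)$. Their display omits this cutoff, but their construction assumes it, and the penalty is negative for $\beta>1$.

Their Theorem 4.5, formalized in their Appendix E, provides a class $\mathcal F$ of networks of size $\mathrm{poly}(d,1/\beta)$ such that, for all $p,q\in\mathcal G$,
$$W_1(p,q)\lesssim\tilde d_{\mathcal F}(p,q)\lesssim\mathrm{poly}(d)\,W_1(p,q)^{1/6}+e^{-d}.\tag{2}$$
The Rademacher complexity of this class is at most $\mathrm{poly}(d)\sqrt{\log n/n}$.

### 1.2 An approach to the density: linearizing the generator

The difficulty is that $p^\beta(x)$ is an integral over the latent variable, and a small network must evaluate it. BMR expand the logarithm of the integrand to second order and estimate the tails separately. They then perturb the Hessian to separate its eigenvalues, diagonalize it, and integrate numerically along each eigenvector.

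We expand the *generator* to first order instead. The integrand becomes a nondegenerate Gaussian for every $x$, so its integral has a closed form. The error in the exponent is at most the noise level times a polynomial, on the whole space.

It is enough to control this error on average. Averaging under the linearized model gives a pointwise lower bound on the density. Averaging under the true model shows that this lower bound has mass close to one. Both steps use only Gaussian fourth moments, and together they give an approximation in $L^1$ (Lemma 3.1).

### 1.3 Design of discriminators from density lower bounds

Given $L^1$ approximations of two densities, testing which one is larger nearly attains their total variation distance. We use a continuous version of this test. Because the test is bounded, both sides of (2) reduce to elementary comparisons between $W_1$ and total variation. Neither the KL divergence nor a transportation inequality is needed.

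The resulting class differs from that of BMR. It consists of networks of size $O(\ell d^3)$ for generators of depth $\ell$, and the same class serves every $\beta$ in (1).

### 1.4 Related work

The closest work is BMR, and we know of no other proof of their theorem. We keep their Gaussian smoothing, their layerwise inversion of the generator, and their aim of approximating the log-density from below. Differences of log-densities appear as discriminators already in Zhang et al. (2018).

Our use of Jensen's inequality is the variational lower bound (Jordan et al., 1999). The Gaussian posterior of a linearized decoder is used for inference by Park et al. (2019). When the latent and observed dimensions agree, Reizinger et al. (2022) study the small-noise limit of the variational bound, and Pareek and Risteski (2021) approximate the posterior by simulating Langevin dynamics.

Comparing two densities is the Scheffé test (Yatracos, 1985; Devroye and Lugosi, 2001). Bounding $W_1$ through noisy distributions appears in Arjovsky and Bottou (2017), and its control by weighted total variation is classical (Villani, 2009, Chapter 6). Our generalization bound is the usual parameter covering, as in Arora et al. (2017) and BMR. What we add is the explicit estimate of Lemma 3.1 and the short route from it to (2).

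Lee, Kwon and Chae (2022) and Stéphanovitch et al. (2023) prove nonparametric rates for singular distributions, with the dimension treated as fixed. Chen et al. (2022) show, under a cryptographic assumption, that general generators can fool all polynomial-size Lipschitz discriminators while staying far from the target in $W_1$.

## 2 Preliminaries and Notation

The Rademacher complexity of $\mathcal F$ is
$$R_n(\mathcal F,p)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\varepsilon_if(X_i)\Big|,$$
where the $X_i\sim p$ and the uniform signs $\varepsilon_i$ are independent. We use two standard results.

- **Kantorovich–Rubinstein duality** (Villani, 2009). For distributions with finite first moments, the IPM of the 1-Lipschitz functions equals the infimum of $\mathbb E\|X-Y\|$ over couplings.
- **The finite class bound** (Massart, 2000). If $\mathcal F$ is finite and its members are bounded by $A$ in absolute value, then $R_n(\mathcal F,p)\le A\sqrt{2\log(2|\mathcal F|)/n}$.

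As in BMR, a discriminator network is a feedforward circuit of affine maps and scalar activations, possibly of several kinds. Its size is its number of edges.

**Miscellaneous notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $L^1$ norm, and $V^\dagger$ for the pseudoinverse. The standard Gaussian density in any dimension is $\gamma$, and $\mathrm{clip}(y)=\max(-1,\min(1,y))$. From now on, $\lesssim$, $C$ and $\mathrm{poly}(d)$ hide factors polynomial in the parameters $L$ and $\ell$ below. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Restricted Approximability for Injective Generators

### 3.1 The generator class

Let $k<d$. A generator $G=G_\theta:\mathbb R^k\to\mathbb R^d$ is a composition of $\ell$ layers $h\mapsto\sigma(V_ih+b_i)$ of fixed widths. Each $V_i$ has full column rank, and $\sigma$ is a bijection of $\mathbb R$. The class $\mathcal G$ consists of the laws $p_\theta$ of $G_\theta(Z)$, where $Z\sim\mathsf N(0,I_k)$ and $\theta\in\Theta$.

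Composing the maps $h\mapsto V_i^\dagger(\sigma^{-1}(h)-b_i)$ in reverse order gives a network $G^\dagger:\mathbb R^d\to\mathbb R^k$ with $G^\dagger(G(z))=z$.

**Assumption 1** (Injective generators). There are $L\ge2$ and $\rho\in[2,\infty]$ such that, for every $\theta\in\Theta$:

- (a) $G$ and $G^\dagger$ are $L$-Lipschitz, and $\|G(0)\|\le L$.
- (b) On the ball $\|z\|\le\rho$, the Jacobian $\nabla G$ exists and is $L$-Lipschitz.
- (c) $\sigma$ and $\sigma^{-1}$ are $L$-Lipschitz, and $|\sigma(0)|,\|V_i\|,\|V_i^\dagger\|,\|b_i\|\le L$.

This collects the conditions under which BMR work into one constant, which may be polynomial in $d$. Their $L_G$ bounds the Lipschitz constant of $G^\dagger$. Their $S$ bounds
$$\nabla_z^2\|G(z)-x\|^2=2\nabla G^\top\nabla G+2\sum_i(G_i-x_i)\nabla^2G_i$$
for $\|z\|\le\sqrt d\log^2d$ and $x$ within an inverse-polynomial distance of $G(z)$. Varying $x$ gives (b) on that ball. We do not need their bound on third derivatives.

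Their Appendix E does not list the norm bounds or the Lipschitz bounds on $\sigma$ and $G$. Their proof relies on them when it reuses the transportation inequality and the covering argument of the invertible case. Some such bound is unavoidable, since (2) forces $\mathcal G$ to have diameter $\mathrm{poly}(d)$. We use (c) only for generalization.

Let $B=\{z:\|z\|\le\rho-1\}$, let $\pi$ be the Euclidean projection onto $B$, and put
$$\tau=\Pr(Z\notin B).$$
On a first reading one may take $\rho=\infty$, so that $\pi$ is the identity and $\tau=0$. This choice is available, for a suitable $L$, whenever $\sigma'$ is Lipschitz.

### 3.2 A closed-form lower bound on the density

Fix $\theta$ and a noise level $0<t\le t_0:=1/(4L^2\sqrt d)$. For $x\in\mathbb R^d$, define a latent code, a scaled residual and a $d\times k$ matrix of difference quotients:
$$u=\pi(G^\dagger(x)),\qquad s=\frac{x-G(u)}t,\qquad Je_j=\frac{G(u+te_j)-G(u)}t\quad(1\le j\le k).$$
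Let $s_\perp$ be the component of $s$ orthogonal to the columns of $J$, and let $m=d+\|u\|^2+\|s\|^2$. Set
$$N_{\theta,t}(x)=\log\frac{t^{k-d}}{(2\pi)^{d/2}}-\frac12\Big(\|u\|^2+\|s_\perp\|^2+\log\det J^\top J\Big)-\lambda tm^2.\tag{3}$$
The last term pays for the error of linearization.

**Lemma 3.1** (Density lower bound). *The singular values of $J$ lie in $[1/(2L),2L]$. There is a constant $\lambda$, polynomial in $L$, such that for all $\theta\in\Theta$ and $0<t\le t_0$,*
$$e^{N_{\theta,t}}\le p_\theta^t\ \text{ on }\mathbb R^d,\qquad\text{and}\qquad\|p_\theta^t-e^{N_{\theta,t}}\|_1\le Cd^2t+\tau.$$

The proof is in Appendix A.1. We fix this $\lambda$ from now on.

### 3.3 The discriminator class

For a scale factor $A$, define
$$g_{\theta,\theta',t}=\mathrm{clip}\Big(\frac{N_{\theta,t}-N_{\theta',t}}t\Big),\qquad\mathcal F_t=\{g_{\theta,\theta',t}(\cdot+v):\theta,\theta'\in\Theta,\ \|v\|\le1\},$$
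$$\mathcal F=\bigcup_{0<t\le t_0}A\sqrt t\,\mathcal F_t.\tag{4}$$
The bias $v$ lets a test designed for noise level $t$ work at all smaller noise levels. The factor $\sqrt t$ makes the sharpest tests small, so that the union generalizes.

**Theorem 3.2.** *Under Assumption 1 there is a number $A\lesssim d^{9/2}$ such that, with $\beta_0=A^{-2}$, the class (4) has the following properties.*

1. *(Restricted approximability) For all $p,q\in\mathcal G$,*
$$W_1(p,q)-\sqrt{A\tau}\ \le\ \tilde d_{\mathcal F}(p,q)\ \le\ \mathrm{poly}(d)\,W_1(p,q)^{1/5}.$$
2. *(Generalization) For all $p\in\mathcal G$, $\beta\in[0,1]$ and $n\ge d$,*
$$R_n(\mathcal F,p^\beta)\lesssim Ad\sqrt{\frac{\log n}n}.$$
3. *(Size) Each $f\in\mathcal F$ is a network of size $O(\ell d^3)$ with activations among $\sigma$, $\sigma^{-1}$, $\mathrm{ReLU}$, $(\cdot)^2$, $\log$ and $\exp$.*

Assumption 1(a) gives $W_1(p,q)\lesssim\sqrt d$, so the exponent $1/5$ implies the exponent $1/6$. For $\rho=\infty$ we therefore obtain (2), with constant one on the left and no additive error on either side. Section 3.4 treats the truncated formulation in BMR's appendix.

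The theorem rests on two more lemmas. The first turns Lemma 3.1 into a test, and the second is standard.

**Lemma 3.3** (Detecting total variation). *For $p,q\in\mathcal G$, $0<t\le t_0$ and $0\le\beta\le t$,*
$$W_{\mathcal F_t}(p^\beta,q^\beta)\ge\|p^t-q^t\|_1-Cd^2t-4\tau.$$

**Lemma 3.4** (Total variation and Wasserstein distance). *For $p,q\in\mathcal G$ and $0<t\le1$,*
$$t\,\|p^t-q^t\|_1\le W_1(p,q)\lesssim\sqrt d\,\big(\|p^t-q^t\|_1+t\big)^{3/4}.$$

For the lower bound in the theorem, we combine the two lemmas with $t$ a small multiple of $W_1(p,q)^{4/3}$. The upper bound needs only $|f|\le A$ and the first inequality of Lemma 3.4. The proofs are in Appendices A.2–A.4.

### 3.4 Truncated smoothing

In their formal statement, BMR take $\rho=\sqrt d\log^2d$ and redefine $p^\beta$. They condition on $\|Z\|\le\rho$ and on the noisy sample lying within $\beta\rho$ of the image of that ball. Let $\tilde d^{\,\mathrm{tr}}_{\mathcal F}$ denote (1) with these distributions. (Their formulas also use Gaussians of half the variance, a rescaling that affects only constants.)

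**Corollary 3.5.** *Let $d\ge3$, and suppose Assumption 1 holds with $\rho=\sqrt d\log^2d$. There is $\epsilon_d\le\mathrm{poly}(d)\,e^{-\Omega(d\log^4d)}\lesssim e^{-d}$ such that, for all $p,q\in\mathcal G$,*
$$W_1(p,q)-\epsilon_d\le\tilde d^{\,\mathrm{tr}}_{\mathcal F}(p,q)\le\mathrm{poly}(d)\,W_1(p,q)^{1/5}+\epsilon_d.$$

BMR display an additive term only on the right. After truncation, one is also necessary on the left, for every discriminator class, because two generators can agree on the ball and differ outside it. Appendix A.5 proves the corollary and gives such a pair.

## 4 Conclusion

Restricted approximability for injective generators follows from an $L^1$ approximation of the smoothed density. One Gaussian integral and Jensen's inequality supply that approximation. The proof of the two-sided bound uses the generator and its left inverse only as black boxes, so it applies to any architecture satisfying Assumption 1(a) and (b). We have not optimized the powers of $d$. Like the original theorem, the result does not address how to optimize the training objective.

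## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

**Linearization.** For $u\in B$ and every $h\in\mathbb R^k$,
$$\|G(u+h)-G(u)-\nabla G(u)h\|\le2L\|h\|^2.\tag{5}$$
This follows from Assumption 1(b) when $\|h\|\le1$, and from the Lipschitz bound on $G$ otherwise. Taking $h=te_j$ gives
$$\|J-\nabla G(u)\|\le2Lt\sqrt d\le1/(2L).\tag{6}$$
Since $G$ and its left inverse are $L$-Lipschitz, the singular values of $\nabla G(u)$ lie in $[1/L,L]$. Those of $J$ therefore lie in $[1/(2L),2L]$.

For a pair $(z,x)\in\mathbb R^k\times\mathbb R^d$, write
$$w=\frac{z-u}t,\qquad\xi=\frac{x-G(z)}t,\qquad\eta=s-Jw,\qquad M=m+\|w\|^2.$$
The joint density of the latent variable and the noisy sample, and its linearized counterpart, are
$$P(z,x)=t^{-d}\gamma(z)\gamma(\xi),\qquad Q(z,x)=t^{-d}\gamma(u)\gamma(\eta).$$

By (5) and (6),
$$\|\xi-\eta\|\le2Lt\big(\|w\|^2+\sqrt d\,\|w\|\big)\lesssim tM.$$
Also $\|\xi\|,\|\eta\|\le\|s\|+2L\|w\|\lesssim\sqrt M$, and $\big|\|z\|^2-\|u\|^2\big|\le2tM$. Since $M\ge1$, the log-ratio $\Delta=\log(P/Q)$ satisfies, for all $(z,x)$,
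$$|\Delta|=\tfrac12\big|\|u\|^2-\|z\|^2+\|\eta\|^2-\|\xi\|^2\big|\lesssim tM^2.\tag{7}$$

The identity $\|\eta\|^2=\|s_\perp\|^2+\|J(w-J^\dagger s)\|^2$ shows that $Q$ is Gaussian in $w$. As $dz=t^k\,dw$,
$$I(x):=\int Q(z,x)\,dz=\frac{t^{k-d}}{(2\pi)^{d/2}}\cdot\frac{e^{-(\|u\|^2+\|s_\perp\|^2)/2}}{\sqrt{\det J^\top J}}.$$
Thus $N=N_{\theta,t}$ satisfies $e^N=Ie^{-\lambda tm^2}$.

**Averaging under $Q$.** Fix $x$ and draw $z$ from the density $Q(\cdot,x)/I(x)$. Then $w$ has the law of $J^\dagger(s+\zeta)$ with $\zeta\sim\mathsf N(0,I_d)$. Since $\|J^\dagger\|\le2L$ and $\mathbb E\|\zeta\|^4\le3d^2$, we have $\mathbb EM^2\lesssim m^2$.

By (7), we can choose $\lambda$, polynomial in $L$ and independent of $x$, $t$ and $\theta$, so that $\mathbb E|\Delta|\le\lambda tm^2$. Jensen's inequality gives
$$p_\theta^t(x)=\int P(z,x)\,dz=I(x)\,\mathbb Ee^\Delta\ge I(x)e^{-\lambda tm^2}=e^{N(x)}.$$

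**Averaging under $P$.** Now draw $(z,x)$ from $P$, so that $z$ and $\xi$ are independent standard Gaussians. If $z\in B$, then $z=\pi(G^\dagger(G(z)))$, while $u=\pi(G^\dagger(x))$. Hence
$$\|w\|\le L\|\xi\|,\qquad\|s\|\le\|\xi\|+L\|w\|,\qquad\|u\|\le\|z\|+\|w\|.$$
On this event, therefore, $m\le M\lesssim d+\|z\|^2+\|\xi\|^2$. Using $e^{-y}\ge1-y$ and (7),
$$\int e^N\,dx=\mathbb E\,e^{-\Delta-\lambda tm^2}\ge\mathbb E\big[\mathbf 1_{z\in B}\,(1-|\Delta|-\lambda tm^2)\big]\ge1-\tau-Cd^2t.$$
Since $e^N\le p_\theta^t$, we have $\|p_\theta^t-e^N\|_1=1-\int e^N$, and the lemma follows. ∎

### A.2 Proof of Lemma 3.3

Let $p=p_\theta$ and $q=p_{\theta'}$. Put $a=e^{N_{\theta,t}}$, $a'=e^{N_{\theta',t}}$ and $g=g_{\theta,\theta',t}$. At every point,
$$g\cdot(a-a')\ge|a-a'|-t(a+a').$$
Indeed, if $|\log(a/a')|\ge t$, the left side equals $|a-a'|$. Otherwise the left side is nonnegative and $|a-a'|\le t\max(a,a')$.

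Integrate this inequality, and use Lemma 3.1 to replace $a,a'$ by $p^t,q^t$. Since $|g|\le1$,
$$\int g\,(p^t-q^t)\ge\|p^t-q^t\|_1-2t-4(Cd^2t+\tau).\tag{8}$$

To pass to noise level $\beta$, let $Y\sim\mathsf N(0,(t^2-\beta^2)I_d)$ and
$$\psi(v)=\mathbb E_{p^\beta}\,g(X+v)-\mathbb E_{q^\beta}\,g(X+v).$$
The left side of (8) equals $\mathbb E\psi(Y)$. We have $\psi(v)\le W_{\mathcal F_t}(p^\beta,q^\beta)$ when $\|v\|\le1$, and $\psi\le2$ everywhere. As $\Pr(\|Y\|>1)\le dt^2$,
$$\mathbb E\psi(Y)\le W_{\mathcal F_t}(p^\beta,q^\beta)+2dt^2.$$
Together with (8), this proves the lemma. ∎

### A.3 Proof of Lemma 3.4

The derivative of the $\mathsf N(0,t^2I_d)$ density in a unit direction has $L^1$ norm $\sqrt{2/\pi}/t$. Its translates by $x$ and $y$ are therefore within $\|x-y\|/t$ in $L^1$. Averaging over a coupling of $p$ and $q$, and taking the infimum, gives the first inequality.

For the second, adding the noise moves each distribution by at most $t\sqrt d$ in $W_1$. By Assumption 1(a), the fourth moments of $p^t$ and $q^t$ are $\lesssim d^2$. A 1-Lipschitz function vanishing at the origin is bounded by $\|x\|$, so Hölder's inequality gives
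$$W_1(p^t,q^t)\le\int\|x\|\,|p^t-q^t|\le\Big(\int\|x\|^4(p^t+q^t)\Big)^{1/4}\|p^t-q^t\|_1^{3/4}\lesssim\sqrt d\,\|p^t-q^t\|_1^{3/4}.$$
The triangle inequality and $t\le t^{3/4}$ finish the proof. ∎

### A.4 Proof of Theorem 3.2

Write $D=W_1(p,q)$, and let $1\le D_0\lesssim\sqrt d$ bound $D$ over all pairs in $\mathcal G$. If $D=0$, then $\tilde d_{\mathcal F}(p,q)=0$, so in part 1 we may assume $D>0$.

**Lower bound.** By Lemmas 3.3 and 3.4, there is $K=Cd^3\ge1$ such that
$$D^{4/3}\le K\big(W_{\mathcal F_t}(p^\beta,q^\beta)+t+\tau\big)\qquad\text{for }0<t\le t_0,\ 0\le\beta\le t.\tag{9}$$
Take $C$ large enough that also $D_0^{4/3}\le3Kt_0$. Set
$$A=(3K)^{3/2},\qquad t=\frac{D^{4/3}}{3K}\le t_0,\qquad\text{so that}\qquad D^2=At^{3/2}.$$
Let $0\le\beta\le\beta_0=A^{-2}$. There are three cases.

- If $t\ge\max(\beta,\tau)$, then (9) gives $W_{\mathcal F_t}(p^\beta,q^\beta)\ge t$. Hence $W_{\mathcal F}(p^\beta,q^\beta)\ge At^{3/2}=D^2$.
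- If $t<\beta$, then $D^2\le A\beta^{3/2}\le\beta$.
- If $t<\tau$, then $D^2\le A\tau$.

In every case,
$$D^2\le W_{\mathcal F}(p^\beta,q^\beta)+\beta+A\tau.$$
Since $\beta_0<1/e$, we have $\beta\le\beta\log(1/\beta)$. Taking the infimum over $\beta$ gives $D\le\tilde d_{\mathcal F}(p,q)+\sqrt{A\tau}$.

**Upper bound.** Every $f\in\mathcal F$ has $|f|\le A$, so Lemma 3.4 gives $W_{\mathcal F}(p^\beta,q^\beta)\le AD/\beta$. Take $\beta=\beta_0(D/D_0)^{3/5}$ and use $\beta\log(1/\beta)\le3\beta^{2/3}$. Then
$$\tilde d_{\mathcal F}(p,q)^2\le\big(A^3D_0^{3/5}+3\big)D^{2/5}.$$

**Generalization.** Describe $f\in\mathcal F$ by the vector $\omega$ that lists $t$, $v$ and the entries of $V_i,V_i^\dagger,b_i$ for both generators. It has $O(\ell d^2)$ coordinates, all in $[-L,L]$. Restrict for now to $t\ge1/n$ and $\|x\|\le n$. Call a quantity *controlled* if its norm and its Lipschitz constant over admissible $\omega$ are at most $(Ln)^{O(\ell)}$.

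Every layer in the evaluations of $G^\dagger$ and $G$ is controlled. This follows by induction from Assumption 1(c), $d\le n$, and
$$\|Vh-V'h'\|\le\|V\|\|h-h'\|+\|V-V'\|\|h'\|.$$
Since $\pi$ is 1-Lipschitz and $t\ge1/n$, the quantities $u$, $s$, $J$ and $H=J^\top J$ are controlled.

On the convex set $\{H\succeq I_k/(4L^2)\}$, the maps $H\mapsto H^{-1}$ and $H\mapsto\log\det H$ are Lipschitz with constants $16L^4$ and $4dL^2$. So $\log\det H$ and $\|s_\perp\|^2=\|s\|^2-s^\top JH^{-1}J^\top s$ are controlled. By (3) and (4), so is $f(x)/A$.

Take a sufficiently fine grid of mesh $(Ln)^{-O(\ell)}$. Choose one admissible $\omega$ with $t\ge1/n$ from each cell that contains one. Add the zero function, which is within $A/\sqrt n$ of every $f$ with $t<1/n$. The resulting class $\mathcal F'$ satisfies
$$\log|\mathcal F'|=O\big(\ell^2d^2\log(Ln)\big),$$
and it approximates each $f\in\mathcal F$ to within $A/\sqrt n$ on $\|x\|\le n$.

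Under $p^\beta$ we have $\Pr(\|X\|>n)\lesssim d/n^2$. The finite class bound now gives
$$R_n(\mathcal F,p^\beta)\le A\sqrt{\frac{2\log(2|\mathcal F'|)}n}+\frac A{\sqrt n}+2A\Pr(\|X\|>n)\lesssim Ad\sqrt{\frac{\log n}n}.$$

**Size.** Squares give products by polarization. The activations $\log$ and $\exp$ give reciprocals and square roots of positive numbers, and ReLUs give maxima. These operations suffice for $\mathrm{clip}$ and $\pi$.

Computing $u$, $s$ and $J$ takes one evaluation of $G^\dagger$ and $k+1$ evaluations of $G$, each of size $O(\ell d^2)$. Apply Gram–Schmidt, without normalization, to the columns of $J$ followed by $s$. In $O(dk^2)$ operations this returns orthogonal vectors $y_1,\dots,y_k,s_\perp$, and
$$\log\det J^\top J=\sum_{j=1}^k\log\|y_j\|^2.$$
It divides only by the numbers $\|y_j\|^2\ge1/(4L^2)$. Thus (3), and with it every $f\in\mathcal F$, is computed exactly by a network of size $O(\ell d^3)$. ∎

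### A.5 Proof of Corollary 3.5

Let $\zeta\sim\mathsf N(0,I_d)$ and $\tau'=\Pr(\|\zeta\|>\rho-1)$. Markov's inequality applied to $e^{\|\zeta\|^2/4}$ gives
$$\tau\le\tau'\le2^{d/2}e^{-(\rho-1)^2/4}.$$
The conditioning event holds whenever the latent variable has norm at most $\rho$ and the noise has norm at most $\beta\rho$. Its probability is therefore at least $1-2\tau'$.

Since $|f|\le A$, conditioning changes each expectation of $f\in\mathcal F$ by at most $4A\tau'$. It changes the IPM by at most $8A\tau'$, uniformly in $\beta$. Hence
$$\big|\tilde d^{\,\mathrm{tr}}_{\mathcal F}(p,q)-\tilde d_{\mathcal F}(p,q)\big|\le\sqrt{8A\tau'},$$
and Theorem 3.2 gives the corollary with $\epsilon_d=4\sqrt{A\tau'}$. ∎

**Necessity of the additive term.** Let $k=1$. Take a smooth $\sigma$ with bounded derivatives such that $\sigma(y)=y$ for $y\le0$ and $1/2\le\sigma'(y)<1$ for $y>0$. Consider
$$G_c(z)=\sigma\big(\sigma((z-c)e_1)+(c-\rho)e_1\big),\qquad c\in\{\rho,\rho+1\}.$$
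Both generators equal $(z-\rho)e_1$ for $z\le\rho$. Their truncated smoothings coincide, so $\tilde d^{\,\mathrm{tr}}_{\mathcal F}=0$ for every $\mathcal F$. For $z>\rho$, the first coordinate of $G_{\rho+1}(z)$ is strictly larger than that of $G_\rho(z)$. The two distributions thus have different means, and their Wasserstein distance is positive.
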